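\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{\bf Minimax rates under weak dependence for arbitrary classes of predictors, with application to penalized deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
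\maketitle

\noindent\textbf{Abstract}: This paper determines, up to logarithmic factors, the minimax rate for learning an arbitrary class of bounded predictors on $[0,1]^d$ from weakly dependent observations. It covers the $\theta_\infty$ condition and $\tau$-dependence with any polynomial decay $r^{-a}$. The rate is not a function of the metric entropy of the class. It is an explicit function of the \emph{entropy density}: the largest ratio between the entropy of the class on a subset of the input space and the diameter of that subset to the power $1/a$, with $a=1$ in the $\theta_\infty$ case. The upper bound holds for every Lipschitz loss, and it is matched for each individual class under the absolute loss. For $\tau$-dependence with $a\ge1$, the same quantity gives the minimax rate of least squares regression over every class of uniformly Lipschitz functions. We deduce an oracle inequality for deep neural networks penalized by their local sparsity, and show that they adaptively attain the minimax rate over compositions of H\"older functions.

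\medskip
\noindent{\em Keywords:} Weak dependence, minimax rate, metric entropy, optimal transport, deep neural networks.

\section{Introduction}
For independent and identically distributed (i.i.d.) observations, the difficulty of learning a class of predictors can be read from its metric entropy or its scale-sensitive dimension, see \cite{ABCH}, \cite{YB}. Entropy also governs the known bounds for mixing sequences and Markov chains, where deep neural networks (DNNs) often reach the i.i.d.\ rates, see \cite{DM}, \cite{AK}, \cite{KO}. Many simple time series are not mixing, and are handled by weak dependence conditions that involve only Lipschitz test functions \cite{Rio}, \cite{DP}. To our knowledge, it was not known which property of a class determines its learning rate under such conditions.

\medskip
Let $Z_t=(X_t,Y_t)$, $t\in\Z$, be a stationary ergodic process in $\mathcal Z=\mathcal X\times\mathcal Y=[0,1]^d\times[-2,2]$, observed at times $1,\dots,n$. A predictor is a Borel function $h:\mathcal X\to[-1,1]$. For a loss $\ell$, its risk, empirical risk and excess risk are
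\[
R(h)=\E\,\ell(h(X_0),Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t),\qquad \mathcal E(h)=R(h)-R(h^*),
\]
where $h^*$ minimizes $R$ among all predictors.

\medskip
Kengne and Wade \cite{KW} study this problem for general Lipschitz losses and DNNs with a clipped $L_1$ penalty. Under the $\theta_\infty$ condition they state a rate close to $n^{-1/3}$ for very smooth targets. Their tool is Rio's inequality \cite{Rio}. It was used earlier in \cite{AW} and \cite{ALW} to obtain the rate $n^{-1/2}$ for parametric classes of Lipschitz predictors; the fast rates of \cite{ALW} require $\phi$-mixing. For geometrically decaying coefficients, kernel methods are analysed in \cite{HS}, and networks in \cite{Liu} and \cite{HLMH}. For composition classes with entropy of order $\gamma^{-\alpha}$, the last work obtains the least squares rate $n^{-1/(1+\alpha)}$, against $n^{-2/(2+\alpha)}$ for i.i.d.\ data.

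These results are upper bounds which combine a deviation inequality for one function with a global measure of complexity. No such bound can be sharp for all classes. In Example \ref{ex:tents}, two classes have the same Lipschitz constant and the same order of entropy, but different minimax exponents.

\medskip
We show that the relevant quantity is
\[
D_a(\HH,\gamma)=\sup_{U\subset\mathcal X}\ \frac{\text{entropy of $\HH$ on $U$ at precision $\gamma$, modulo constants}}{(\diam U)^{1/a}},
\]
where $a$ is the decay exponent of the dependence. Weak dependence allows a process to keep its details of size $\rho$ frozen for a time $\rho^{-1/a}$. At that scale the sample is shorter by this factor, but it only has to resolve what the class does inside one ball of radius $\rho$. The contributions are the following.
\begin{itemize}
\item[(i)] \textbf{Generalization bound for every class}. Theorem \ref{thm:upper} bounds $\sup_{\HH}|R-\widehat R_n|$ in terms of $D_a$, for any class, any Lipschitz loss and any $a>0$. Nothing is assumed on the law of $Z_0$.
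\item[(ii)] \textbf{Matching lower bound for every class}. Theorem \ref{thm:minimax} shows that this bound is the minimax rate of each individual class, up to logarithms. The case $a=1$ gives the minimax rate under the $\theta_\infty$ condition of \cite{KW}.
\item[(iii)] \textbf{Oracle inequality for penalized DNNs}. The clipped $L_1$ estimator is not uniformly consistent under the $\theta_\infty$ condition (Proposition \ref{prop:fail}). A penalty on local sparsity satisfies an oracle inequality with leading constant one (Theorem \ref{thm:oracle}) and is adaptively minimax over composition classes.
\item[(iv)] \textbf{Fast rates in nonparametric regression}. For $a\ge 1$, Theorem \ref{thm:fast} gives the minimax least squares rate of every class of uniformly Lipschitz functions, again in terms of $D_a$.
\end{itemize}

Section \ref{sec:not} contains the notations and assumptions, and Section \ref{sec:dnn} defines the networks. Sections \ref{sec:gen}, \ref{sec:oracle} and \ref{sec:reg} state the results, which are proved in Section \ref{sec:proofs}.

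\section{Notations and assumptions}\label{sec:not}
Euclidean spaces carry the maximum norm. Let $P$ be the law of $Z_0$, $P_n$ the empirical law, $\mathcal F_s=\sigma(Z_t,t\le s)$, and $P_{t|s}$ the conditional law of $Z_t$ given $\mathcal F_s$. We write $\mu g=\int g\,d\mu$, and $W$ denotes the Wasserstein distance of order one. Expectations of suprema over uncountable classes are outer expectations.

\begin{Def}[\cite{DP}, \cite{Rio}]
For $r,k\ge1$, set $\tau(r)=\E\,W(P_{r|0},P)$ and
\[
\theta_{\infty,k}(1)=\sup_{g,\ 0<j_1<\dots<j_k}\big\|\E[g(Z_{j_1},\dots,Z_{j_k})\mid\mathcal F_0]-\E g(Z_{j_1},\dots,Z_{j_k})\big\|_\infty,
\]
where $g$ is $1$-Lipschitz for the distance $\sum_i\|z_i-z_i'\|$. Fix $\mathcal C>0$. For $a>0$, $\PP_a$ is the set of stationary ergodic processes with $\tau(r)\le\mathcal Cr^{-a}$ for all $r$. The set of those with $\theta_{\infty,k}(1)\le\mathcal C$ for all $k$ is $\PP_\theta$.
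\end{Def}

The class $\PP_\theta$ is the one considered in \cite{ALW} and \cite{KW}, and $\PP_\theta\subset\PP_1$. To see this, take $g=\sum_{r\le k}g_r(z_r)$ with each $g_r$ in a countable dense set of $1$-Lipschitz functions. Kantorovich duality gives $\sum_{r\le k}W(P_{r|0},P)\le\mathcal C$ almost surely. By stationarity and convexity $\tau$ is nonincreasing, so $k\tau(k)\le\mathcal C$.

\begin{Def}
Set $\osc_U(h)=\sup_{x,x'\in U}|h(x)-h(x')|$. Let $\MM(\HH,U,\gamma)$ be the supremum of the cardinalities of subsets of $\HH$ whose distinct elements satisfy $\osc_U(h-h')>\gamma$. The \emph{entropy density} of $\HH$ is
\[
D_a(\HH,\gamma)=\sup_{U:\ \diam U>0}\frac{\log\MM(\HH,U,\gamma)}{(\diam U)^{1/a}}\in[0,\infty].
\]
With $\kappa=\frac12\wedge\frac a{a+1}$, define
\begin{equation}\label{rates}
r_n(\HH)=\sup_{\gamma>0}\ \gamma\Big(1\wedge\frac{D_a(\HH,\gamma)}n\Big)^{\kappa},\qquad
\phi_n(\HH)=\sup_{\gamma>0}\ \gamma^2\Big(1\wedge\frac{D_a(\HH,\gamma)}{n\gamma^2}\Big)^{\frac a{a+1}} .
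\end{equation}
The same definitions apply to classes of functions on $\mathcal Z$.
\end{Def}

Two facts will be used repeatedly. First, sort predictors by a nearby element of a maximal packing and by their value at one point of $U$. This shows that
\begin{equation}\label{groups}
\text{$\HH$ splits into at most $\MM(\HH,U,\gamma)\lceil2/\gamma\rceil$ groups of sup-norm diameter at most $3\gamma$ on $U$.}
\end{equation}
Second, if the elements of $\HH$ are $\Lambda$-Lipschitz and $\diam U\le\rho$, then by \cite{KT},
\begin{equation}\label{KT}
\log\MM(\HH,U,\gamma)\le C_d(\Lambda\rho/\gamma)^d,\qquad\text{and}\quad\MM(\HH,U,\gamma)=1\ \text{ if }\gamma\ge2\Lambda\rho .
\end{equation}

We use the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $|\ell(u,y)-\ell(u',y')|\le\KK_\ell(|u-u'|+|y-y'|)$ on $[-1,1]\times\mathcal Y$.
\item[\textbf{(A2)}] The process belongs to $\PP_a$.
\item[\textbf{(A3)}] $\HH$ contains the zero function and the first coordinate map, denoted by $h_\circ$.
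\item[\textbf{(A4)}] Every $h\in\HH$ is $\KK$-Lipschitz.
\item[\textbf{(A5)}] $h^*\in\HH$, and $\KK_0^{-1}\E(h-h^*)^2(X_0)\le\mathcal E(h)\le\KK_0\|h-h^*\|_\infty^2$ for every predictor $h$.
\end{itemize}
Assumption \textbf{(A3)} is a normalization, met by adding two functions to the class. It implies
\begin{equation}\label{floor}
r_n(\HH)\ge(n^{-1}\log 2)^\kappa,\qquad \phi_n(\HH)\ge(n^{-1}\log 2)^{a/(a+1)}.
\end{equation}
Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d,a,\mathcal C,\KK_\ell$, and on $\KK,\KK_0$ when these are assumed. All statements hold for $n$ larger than such a constant. In particular, $\HH$ may depend on $n$.

\section{Deep neural networks}\label{sec:dnn}
Let $\sigma(u)=u\vee0$ act coordinatewise. A network of depth $L$ is a map $h=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$ with affine $A_j$, and $\theta(h)$ is the vector of its weights and shifts. As in \cite{KW}, $\HH_\sigma(L,N,B,F)$ is the set of networks with depth at most $L$, width at most $N$, $\|\theta(h)\|_\infty\le B$ and $\sup_{\mathcal X}|h|\le F$. Its subset with $\|\theta(h)\|_0\le S$ is $\HH_\sigma(L,N,B,F,S)$. By \cite[Proposition 1]{OK}, the sup-norm covering number of this subset satisfies
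\begin{equation}\label{cover}
\log\mathcal N\big(\HH_\sigma(L,N,B,F,S),\gamma\big)\le2L(S+1)\log\big(\gamma^{-1}L(N+1)(B\vee1)\big).
\end{equation}

\section{Generalization bound and minimax rate under weak dependence}\label{sec:gen}

\begin{thm}\label{thm:upper}
Assume \textbf{(A1)} and \textbf{(A2)}. For every class $\HH$ of predictors containing $0$,
\[
\E\sup_{h\in\HH}|R(h)-\widehat R_n(h)|\lesssim\big(r_n(\HH)+n^{-\kappa}\big)\log^4n .
\]
\end{thm}

The next theorem is the main result. It shows that this bound is sharp class by class.

\begin{thm}\label{thm:minimax}
Let $a>0$, let $\HH$ be any class satisfying \textbf{(A3)}, and let $\ell(u,y)=|u-y|$.
\begin{itemize}
\item[(i)] With the infimum taken over all estimators with values in $\HH$,
\[
\frac{r_n(\HH)}{\log^2n}\ \lesssim\ \inf_{\widehat h_n}\ \sup_{\PP_a}\ \E\Big[R(\widehat h_n)-\inf_{h\in\HH}R(h)\Big]\ \lesssim\ r_n(\HH)\log^4n .
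\]
The upper bound holds for every loss satisfying \textbf{(A1)}.
\item[(ii)] Under \textbf{(A4)}, the lower bound also holds for estimators with values outside $\HH$.
\item[(iii)] For $a=1$, both statements remain true with $\PP_\theta$ in place of $\PP_1$.
\end{itemize}
\end{thm}

Thus, under the $\theta_\infty$ condition, the minimax rate is, up to logarithms,
\[
\sup_{\gamma>0}\ \sup_{U\subset\mathcal X}\ \gamma\sqrt{1\wedge\frac{\log\MM(\HH,U,\gamma)}{n\,\diam U}}\ .
\]

\begin{ex}[Entropy does not determine the rate]\label{ex:tents}
Let $a=1$ and $2<\alpha<d$. For each $k$, choose $\lceil2^{k\alpha}\rceil$ dyadic cubes of side $2^{-k}$, and put on each of them the tent function equal to the distance to its complement. Let $\HH$ consist of $0$, $h_\circ$ and, for each $k$, all sums of these tents with signs $\pm1$. This class is $1$-Lipschitz, and its entropy is of order $\gamma^{-\alpha}$ wherever the cubes are placed.

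If the cubes are evenly spread, a set of diameter $\rho$ meets $O(1+\rho^d2^{k\alpha})$ of them. Then $D_1\asymp\gamma^{-\alpha}$ and $r_n\asymp n^{-1/\alpha}$. If they are packed together, they fit in a set of diameter of order $2^{-k(1-\alpha/d)}$. Then $D_1\asymp\gamma^{-(\alpha+1-\alpha/d)}$, where the upper bound comes from (\ref{KT}), and $r_n\asymp n^{-1/(\alpha+1-\alpha/d)}$.
\end{ex}

\begin{ex}[Sparse networks]
Let $a=1$ and $\Lambda,B,S\ge1$. Let $\HH$ be the set of $\Lambda$-Lipschitz elements of $\HH_\sigma(L,N,B,1,S)$, and put $\widetilde S=SL\log(nLNB)$. For $\gamma\ge1/n$, (\ref{KT}) and (\ref{cover}) give $\log\MM\lesssim\widetilde S\wedge(\Lambda\rho/\gamma)^d\le\widetilde S^{1-1/d}\Lambda\rho/\gamma$. Hence $r_n(\HH)\lesssim(\Lambda\widetilde S^{1-1/d}/n)^{1/2}$. Rio's inequality with a union bound gives $(\Lambda^2\widetilde S/n)^{1/2}$.
\end{ex}

\section{Oracle inequality for the excess risk of a penalized DNN predictor}\label{sec:oracle}
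A network with few weights can vary sharply on a very small set. For this reason, counting weights does not control the entropy density.

\begin{prop}\label{prop:fail}
Let $L_n\to\infty$, $N_n\ge2$, $B_n\ge n^\nu$ with $\nu>0$, $F\ge1$, $\lambda_n\to0$ and $\tau_n>0$. For the square loss, let $\widehat h_n$ minimize $\widehat R_n(h)+\lambda_n\sum_j(1\wedge|\theta_j(h)|/\tau_n)$ over $\HH_\sigma(L_n,N_n,B_n,F)$. There is a sequence of processes in $\PP_\theta$, all with $h^*=0$, along which $\mathcal E(\widehat h_n)\to1$ in probability.
\end{prop}

So the $\theta_\infty$ bounds of \cite{KW} do not hold uniformly over $\PP_\theta$. They omit the Lipschitz constant of the network, which enters Rio's inequality.

Formula (\ref{rates}) indicates what should be penalized. Put $\HH_n=\HH_\sigma(\lceil\log^2n\rceil,n^2,n^2,1)$. For a predictor $h$, define its \emph{local sparsity} and its penalty by
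\begin{align*}
S(h,U,\gamma)&=\inf\{\|\theta(f)\|_0:\ f\in\HH_n,\ \osc_U(h-f)\le\gamma\},\\
J_n(h)&=n^{-\kappa}+\sup_{\gamma>0}\ \sup_{U:\ \diam U>0}\ \gamma\Big(1\wedge\frac{S(h,U,\gamma)}{n(\diam U)^{1/a}}\Big)^\kappa .
\end{align*}
Let $\widehat h_n$ now be any element of $\HH_n$ that minimizes $\widehat R_n+\lambda_nJ_n$ to within $1/n$. We do not address its computation.

\begin{thm}\label{thm:oracle}
Assume \textbf{(A1)} and \textbf{(A2)}. With probability at least $1-C\lambda_n^{-1}\log^7n$,
\[
\mathcal E(\widehat h_n)\le\inf_{h\in\HH_n}\big\{\mathcal E(h)+2\lambda_nJ_n(h)\big\}+1/n .
\]
\end{thm}

We apply this to the composition classes of \cite{SH}. Let $\HH_{\rm comp}$ be the set of restrictions to $\mathcal X$ of maps $g_q\circ\dots\circ g_0$, where $g_i:[-1,1]^{d_i}\to[-1,1]^{d_{i+1}}$, $d_0=d$ and $d_{q+1}=1$. Each component of $g_i$ depends on at most $t_i$ variables, with $1\le t_i\le\min_{j\le i}d_j$. It lies in the H\"older ball of order $\beta_i\ge1$ and radius $\KK_1\ge2$, defined through derivatives of order at most $\lceil\beta_i\rceil-1$. This class satisfies \textbf{(A3)} and \textbf{(A4)}. In statements about it, constants also depend on its parameters. Put
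\[
\alpha=\max_it_i/\beta_i,\qquad\epsilon_n=n^{-\min\{1/2,\ a/(a+1),\ 1/\alpha\}} .
\]

\begin{Corol}\label{cor:comp}
The rate $r_n(\HH_{\rm comp})$ equals $\epsilon_n$ up to logarithmic factors. Under \textbf{(A1)} and \textbf{(A2)}, with $\lambda_n=\log^8n$,
\[
R(\widehat h_n)-\inf_{h\in\HH_{\rm comp}}R(h)\lesssim\epsilon_n\log^9n\qquad\text{with probability at least }1-C/\log n .
\]
\end{Corol}

The estimator uses $a$, but neither $\mathcal C$ nor the parameters of the class. On $\PP_\theta$, a H\"older target of order $s\ge1$ is learned at rate $n^{-(1/2\wedge s/d)}$ up to logarithms. This is $n^{-1/2}$ as soon as $s\ge d/2$.

\section{Application to nonparametric regression}\label{sec:reg}
For the square loss, \textbf{(A5)} holds as soon as the regression function belongs to $\HH$.

\begin{thm}\label{thm:fast}
Let $\HH$ be any class satisfying \textbf{(A3)} and \textbf{(A4)}.
\begin{itemize}
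\item[(i)] Let $a\ge1$. There is a finite set of ReLU networks, depending only on $\HH$, $a$ and $n$, over which the empirical risk minimizer $\widehat h_n$ satisfies $\E\,\mathcal E(\widehat h_n)\lesssim\phi_n(\HH)\log^5n$ under \textbf{(A1)}, \textbf{(A2)} and \textbf{(A5)}.
\item[(ii)] Let $a>0$ and let $\ell$ be the square loss. For every estimator $\widehat h_n$, there is a process in $\PP_a$ with regression function in $\HH$ such that $\E\,\mathcal E(\widehat h_n)\gtrsim\phi_n(\HH)/\log^4n$.
\end{itemize}
\end{thm}

Formally setting $a=\infty$ in $\phi_n$ gives the classical equation between $n\gamma^2$ and the entropy at precision $\gamma$, see \cite{YB}.

\begin{Corol}\label{cor:fast}
For $a\ge1$, the minimax least squares rate over $\HH_{\rm comp}$ and $\PP_a$ is $n^{-2/(2+\alpha)}\vee n^{-a/(a+1)}$, up to logarithmic factors.
\end{Corol}

The i.i.d.\ rate is therefore attained when $a\ge1\vee(2/\alpha)$, and in particular under geometric decay. For bounded outputs, the loss in the exponent found in \cite{HLMH} can be avoided.

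Two least squares cases are not settled here. For $a<1$ we prove only the lower bound, and for the smaller class $\PP_\theta$ only the upper bound.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{A maximal inequality from optimal transport}
The sample is split into martingales along dyadic time lags, in the spirit of \cite{PUW}. The new step is to express the increments through an optimal coupling with $P$, and to split this coupling according to the distance travelled and the point of departure. The mass leaving a cell $c$ is never more than $P(c)$. One can therefore chain in each cell separately without paying for the number of cells. The quadratic offset in part (ii) below follows \cite{LRS}.

\begin{lem}\label{lem:key}
Let $\GG\ni0$ be a class of Borel functions on $\mathcal Z$, bounded by a constant $b\ge1$. Let $1\le T\le n$ and $m\le2n/T$. Let $\mu_1,\dots,\mu_m$ be random probability measures adapted to a filtration $(\mathcal A_j)_{j\ge0}$, with $\E W(\mu_j,P)\le(\mathcal C\vee4)T^{-a}$. Put $\bar\mu_j=\E[\mu_j\mid\mathcal A_{j-1}]$ and $\mathbb M(g)=\sum_j(\mu_j-\bar\mu_j)g$.
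\begin{itemize}
\item[(i)] We have $\E\sup_{\GG}|\mathbb M(g)|\lesssim\frac nT\big(r_n(\GG)+n^{-1}\big)\log^2n$.
\item[(ii)] Suppose that $a\ge1$, $A\ge1$, and $D_a(\GG,\gamma)\le A\gamma^{-2/a}$ for $\gamma\ge1/n$. Put $\varepsilon^2=(A/n)^{a/(a+1)}$. For $0<\lambda\le1/b$,
\[
\E\sup_{\GG}\Big(|\mathbb M(g)|-\lambda\sum_j(P+\bar\mu_j)g^2\Big)_+\lesssim\frac nT\,\varepsilon^2\Big(\log n+\frac1\lambda\Big)\log n .
\]
\end{itemize}
\end{lem}

\begin{proof}
\textbf{Step 1: splitting the coupling.} Let $\pi_j$ be an $\mathcal A_j$-measurable optimal coupling with first marginal $P$ and second marginal $\mu_j$ \cite[Corollary 5.22]{Vil}. A bar denotes conditional expectation given $\mathcal A_{j-1}$. With $\nabla g(z,z')=g(z')-g(z)$, we have $\mathbb M(g)=\sum_j(\pi_j-\bar\pi_j)\nabla g$.

Let $\rho$ run through $2^kT^{-a}$, $k\ge0$, up to the first value exceeding $4$. There are $O(\log n)$ such scales. For each of them put $p=T^{-a}/\rho\le1$, so that
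\begin{equation}\label{Tp}
T\rho^{1/a}=p^{-1/a}.
\end{equation}
Partition $\mathcal Z$ into finitely many cells $c$ of diameter at most $\rho$, and ignore those with $P(c)=0$. Let $\pi_{j,c}$ be the restriction of $\pi_j$ to $\{z\in c,\ \rho/2<\|z-z'\|\le\rho\}$, the lower constraint being dropped when $k=0$. It is carried by $U_c\times U_c$, where $U_c$ is the closed $\rho$-neighbourhood of $c$. Its mass $w_{j,c}$ satisfies
\begin{equation}\label{mass}
w_{j,c}\le P(c),\qquad\sum_c\E w_{j,c}\lesssim p,
\end{equation}
the second bound by Markov's inequality. Put $\mathbb M_c(\varphi)=\sum_j(\pi_{j,c}-\bar\pi_{j,c})\varphi$ and $\mathbb Q_c(\varphi)=\sum_j\bar\pi_{j,c}\varphi^2$. Then
\begin{equation}\label{split}
\mathbb M(g)=\sum_\rho\sum_c\mathbb M_c(\nabla g),\qquad\sum_\rho\sum_c\mathbb Q_c(\nabla g)\le2\sum_j(P+\bar\mu_j)g^2 .
\end{equation}
From now on, $\rho$ is fixed.

\medskip
\textbf{Step 2: finite families.} Let $|\varphi|\le u$ on $U_c\times U_c$ and $0<\lambda'\le1/u$. Put $V_j=\pm\lambda'\pi_{j,c}\varphi/P(c)$. By (\ref{mass}) and the Cauchy--Schwarz inequality, $|V_j|\le1$ and $V_j^2\le\lambda'^2\pi_{j,c}\varphi^2/P(c)$. Since $e^v\le1+v+v^2$ for $v\le1$, successive conditioning gives
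\[
\E\exp\Big(\frac{\lambda'}{P(c)}\big(\pm\mathbb M_c(\varphi)-\lambda'\mathbb Q_c(\varphi)\big)\Big)\le1 .
\]
For each $c$, let $\Phi_c$ be a set of at most $M$ such functions, where $M\ge2$. Jensen's inequality gives
\begin{equation}\label{offset}
\sum_c\E\max_{\Phi_c}\big(|\mathbb M_c(\varphi)|-\lambda'\mathbb Q_c(\varphi)\big)_+\le\sum_c\frac{P(c)}{\lambda'}\log(2M+1)\le\frac{3\log M}{\lambda'} .
\end{equation}
It follows that
\begin{equation}\label{finite}
\sum_c\E\sup_{\Phi_c}|\mathbb M_c(\varphi)|\lesssim u\min\big\{mp,\sqrt{mp\log M}\big\}.
\end{equation}
Indeed, the bound $ump$ comes from $|\mathbb M_c(\varphi)|\le u\sum_j(w_{j,c}+\bar w_{j,c})$, and holds even if $M=\infty$. If $\log M\le mp$, use (\ref{offset}) with $\lambda'=u^{-1}\sqrt{\log M/(mp)}$ and $\mathbb Q_c(\varphi)\le u^2\sum_j\bar w_{j,c}$.

\medskip
\textbf{Step 3: chaining in each cell.} Put $\gamma_i=2^i/n$ for $0\le i\le I$, where $I$ is the first index with $\gamma_I\ge4b$. For each cell, choose a subset $\GG_i\ni0$ of $\GG$ that is $\gamma_i$-separated for $\osc_{U_c}$ and maximal for inclusion. Then $\GG_I=\{0\}$ and $\log|\GG_i|\le(3\rho)^{1/a}D_a(\GG,\gamma_i)$.

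For each $i$, fix a map $\GG\to\GG_i$ that fixes $0$ and moves every function by at most $\gamma_i$ for $\osc_{U_c}$. Applying these maps successively to $g$ gives $g_0,\dots,g_I=0$. The link $g_i-g_{i+1}$ is determined by $g_i$, has oscillation at most $2\gamma_i$ on $U_c$, and vanishes if $|\GG_i|=1$. By (\ref{finite}) and (\ref{Tp}), the links of index $i$ contribute, over all cells, at most a constant times
\begin{equation}\label{link}
\frac nT\,\gamma_i\min\Big\{p,\ \sqrt{p^{1-1/a}D_a(\GG,\gamma_i)/n}\Big\}.
\end{equation}
The remainder $g-g_0$ contributes $O(1/T)$.

For $p\le1$ and $x\ge0$, we have $\min\{p,\sqrt{p^{1-1/a}x}\}\le(1\wedge x)^\kappa$. This is clear for $a\ge1$. For $a<1$, use the first term if $p\le x^{a/(a+1)}$ and the second otherwise. Summing over $i$ and $\rho$ proves (i).

\medskip
\textbf{Step 4: proof of (ii).} Stop the chain at the first index $i_*$ with $\gamma_{i_*}\ge\varepsilon/\sqrt p$, or at $I$ if there is none. Note that $A/n=\varepsilon^{2+2/a}$ and $\varepsilon^2\ge1/n$. For $i<i_*$, since $a\ge1$, (\ref{link}) is at most
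\[
\frac nT(\gamma_i\sqrt p)^{1-1/a}\varepsilon^{1+1/a}\le\frac nT\varepsilon^2 .
\]
It remains to treat $g_{i_*}$ when $i_*<I$. Then $\gamma_{i_*}\le2\varepsilon/\sqrt p$, and (\ref{Tp}) gives
\[
\log|\GG_{i_*}|\lesssim(p\rho)^{1/a}A\varepsilon^{-2/a}=n\varepsilon^2/T .
\]
As $\osc_{U_c}(g-g_{i_*})\le2\gamma_{i_*}$, we also have $\mathbb Q_c(\nabla g_{i_*})\le2\mathbb Q_c(\nabla g)+8\gamma_{i_*}^2\sum_j\bar w_{j,c}$. Applying (\ref{offset}) with $\lambda'=\lambda/4$, and then (\ref{mass}), we get
\[
\E\sup_\GG\Big(\sum_c|\mathbb M_c(\nabla g)|-\frac\lambda2\sum_c\mathbb Q_c(\nabla g)\Big)_+\lesssim\frac nT\varepsilon^2\Big(\log n+\frac1\lambda\Big).
\]
Sum over $\rho$ and use (\ref{split}).
\end{proof}

\begin{lem}\label{lem:emp}
Assume \textbf{(A2)}, and let $\GG$ be as in Lemma \ref{lem:key}.
\begin{itemize}
\item[(i)] We have $\E\sup_\GG|(P_n-P)g|\lesssim(r_n(\GG)+n^{-1})\log^3n$.
\item[(ii)] Suppose that the conditions of Lemma \ref{lem:key}(ii) hold, and let $c_0>0$ be a constant. There is a variable $\Gamma\ge0$ with $\E\Gamma\lesssim\varepsilon^2\log^3n$ such that $|(P_n-P)g|\le c_0Pg^2+\Gamma$ whenever $g$ and $g^2$ both belong to $\GG$.
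\end{itemize}
\end{lem}

\begin{proof}
Let $k^*$ be the least integer with $2^{k^*-1}\ge n$. Put
\[
\nu_0=P_n,\qquad\nu_k=\frac1n\sum_{t=1}^nP_{t|t-2^{k-1}}\quad(1\le k\le k^*),\qquad\nu_{k^*+1}=P .
\]
Each $n(\nu_k-\nu_{k+1})$ is a sum of $T$ martingales of the form in Lemma \ref{lem:key}, whose measures $\bar\mu_j$ add up to $n\nu_{k+1}$:
\begin{itemize}
\item For $k=0$, take $T=1$, $\mu_j=\delta_{Z_j}$ and $\mathcal A_j=\mathcal F_j$.
\item For $1\le k<k^*$, take $T=2^{k-1}$. For each residue class $t_1<t_2<\cdots$ modulo $T$, take $\mu_j=P_{t_j|t_j-T}$ and $\mathcal A_j=\mathcal F_{t_j-T}$, with $t_0=t_1-T$.
\item For $k=k^*$, take $T=n$. Each $t$ gives a martingale with one term and trivial $\mathcal A_0$.
\end{itemize}
Lemma \ref{lem:key}(i) now gives (i).

For (ii), take $\lambda=c/(k^*+1)$, where $c\le b^{-2}$ is a small constant. Lemma \ref{lem:key}(ii) gives variables $\Gamma_k\ge0$ with $\E\Gamma_k\lesssim\varepsilon^2\log^2n$ and
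\begin{equation}\label{level}
|(\nu_k-\nu_{k+1})g|\le\lambda(P+\nu_{k+1})g^2+\Gamma_k\qquad(g\in\GG).
\end{equation}
Applied to $g^2$, this gives $(P+\nu_k)g^2\le(1+\lambda b^2)(P+\nu_{k+1})g^2+\Gamma_k$. By downward induction, $(P+\nu_k)g^2\le e(2Pg^2+\sum_l\Gamma_l)$ for all $k$. Insert this in (\ref{level}) and sum over $k$:
\[
|(P_n-P)g|\le2ec\,Pg^2+(1+ec)\sum_l\Gamma_l.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
We may assume $\KK_\ell=1$. Let $\GG$ consist of $0$ and the functions $\ell(h(x),y)-\ell(0,0)$, $h\in\HH$. They are bounded by $3$. Let $V\subset\mathcal Z$ have diameter $\rho$, let $U$ be its projection on $\mathcal X$, and let $1/n\le\gamma\le2$. By (\ref{groups}),
\[
\MM(\GG,V,6\gamma)\le1+\MM(\HH,U,\gamma)\lceil2/\gamma\rceil .
\]
Suppose that $\MM(\HH,U,\gamma)=1$ and $\rho\le\gamma$. Since $0\in\HH$, each $g\in\GG$ then has $\osc_V(g)\le2\gamma$, so $\MM(\GG,V,6\gamma)=1$. Combining the two bounds gives
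\[
D_a(\GG,6\gamma)\lesssim\big(D_a(\HH,\gamma)+\gamma^{-1/a}\big)\log n .
\]
Moreover $D_a(\GG,6\gamma)=0$ for $\gamma\ge2$. As $\kappa\le a$, we obtain $r_n(\GG)\lesssim(r_n(\HH)+n^{-\kappa})\log n$. Lemma \ref{lem:emp}(i) completes the proof. \qed

\subsection{Tools for the lower bounds}
Put $\eta=n^{-2}$. An \emph{$(m,\rho,\gamma)$-cube} of $\HH$, with $m\ge1$, consists of distinct points $x_0,\dots,x_m$ at mutual distances at most $\rho$, functions $h_\omega\in\HH$ for $\omega\in\{\pm1\}^m$, and numbers $v_i(\pm1)$, such that for $1\le i\le m$,
\[
\Delta_i:=v_i(1)-v_i(-1)\ge\gamma,\qquad|h_\omega(x_i)-h_\omega(x_0)-v_i(\omega_i)|\le\eta .
\]
The cube is \emph{anchored} if there is $y_0$ with $|h_\omega(x_0)-y_0|\le\eta$ for all $\omega$. We then put $y_i(\pm1)=y_0+v_i(\pm1)$, so that $|h_\omega(x_i)-y_i(\omega_i)|\le2\eta$. The next lemma adapts the counting argument of \cite{ABCH}.

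\begin{lem}\label{lem:cube}
Let $0\in\HH$, $\gamma\ge1/n$, $\diam U=\rho$ and $M=\MM(\HH,U,\gamma)\ge2$.
\begin{itemize}
\item[(i)] There is an $(m,\rho',\gamma/8)$-cube with $\rho'\le1$, $\log m\lesssim\log n$ and $m\rho'^{-1/a}\gtrsim(n\wedge\rho^{-1/a}\log M)/\log^2n$.
\item[(ii)] If \textbf{(A4)} holds and $\log M\ge\log^4n$, there is an anchored $(m,\rho,\gamma/8)$-cube with $m\gtrsim\log M/\log^2n$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\rho_n=n^{-a-2}$. Suppose that some $h\in\HH$ varies by more than $\gamma/8$ between two points at distance at most $\rho_n$. Then $0$ and $h$ give a $(1,\rho_n,\gamma/8)$-cube, and (i) holds. Under \textbf{(A4)} this case does not occur.

Otherwise, pick one point of $U$ in each cell of a grid of mesh $\rho_n$ that meets $U$. This gives a set $U'$ of at most $n^C$ points. Fix $x_0\in U'$. If $\osc_U(h-h')>\gamma$, then $\osc_{U'}(h-h')>\gamma/2$. Associate with $h$ the vector $(h(x)-h(x_0))_{x\in U'}$, rounded to the nearest multiples of $\eta$. A $\gamma$-packing of $\HH$ becomes a set $F$ of vectors, any two of which differ by at least $\gamma/4-\eta\ge\gamma/8$ in some coordinate. In particular $M$ is finite, and we can take $|F|=M$.

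Consider the triples $(x,v,v')$ with $x\in U'$, $v,v'\in\eta\Z\cap[-3,3]$ and $v'-v\ge\gamma/8$. Their number $n_1$ is at most a power of $n$. Say that $F$ realizes a set of triples with distinct points $x$ if every choice of one level in each triple is taken by some vector of $F$. Let $t(F)$ count the realized sets, including the empty one.

If $|F|\ge2$, form at least $|F|/3$ disjoint pairs of vectors. Some triple $(x,v,v')$ gives the two values at $x$ of at least $|F|/(3n_1)$ pairs. Thus the subsets $F_-$ and $F_+$ of vectors equal to $v$ and $v'$ at $x$ are nonempty, and each has at least $|F|/(3n_1)$ elements. A set realized by $F_-$ or $F_+$ does not involve $x$ and is realized by $F$. If it is realized by both, it remains realized by $F$ after adding $(x,v,v')$. Hence $t(F)\ge t(F_-)+t(F_+)$, and by induction
\[
t(F)\ge|F|^{\log2/\log(3n_1)} .
\]
If $m$ is the largest size of a realized set, then $t(F)\le(n_1+1)^m$. So $m\ge1$ and $m\gtrsim\log|F|/\log^2n$. A realized set gives a cube, which proves (i).

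For (ii), first keep only those elements of the packing whose values at $x_0$ lie in one interval of length $\eta$. For a suitable interval, at least $M\eta/3\ge\sqrt M$ remain.
\end{proof}

The least favourable processes use a chain that keeps its state for a geometric time, a classical device in mixing theory \cite{DMR}. Here the chain controls only a displacement of size $\rho$.

\begin{lem}\label{lem:proc}
Let $p,\rho\in(0,1]$ and $b\ge1$. Let $\Pi$ be a law on a finite set containing a point $o$, with $\Pi(o)\ge1-p$. Let $(\zeta_t)$ be i.i.d., and let $\Phi$ be a $\mathcal Z$-valued map with $\|\Phi(\xi,\zeta)-\Phi(o,\zeta)\|\le b\rho$. Let $(\xi_t)$ be the stationary chain, independent of $(\zeta_t)$, that is redrawn from $\Pi$ with probability $q=1\wedge K(p\rho)^{1/a}$ at each step and otherwise does not move.

If $K=K(a,b,\mathcal C)$ is large enough, then $Z_t=\Phi(\xi_t,\zeta_t)$ belongs to $\PP_a$. If $a=p=1$, it belongs to $\PP_\theta$.
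\end{lem}

\begin{proof}
The process is ergodic, and it is i.i.d.\ if $q=1$. Let $q<1$. Run a second chain from an independent $\xi_0'\sim\Pi$, with the same future redraws and the same $\zeta_t$. The resulting process $(Z'_r)_{r\ge1}$ has the stationary law and is independent of the past. Moreover,
\[
\|Z_r-Z_r'\|\le b\rho\,(\mathbf 1_{\xi_0\ne o}+\mathbf 1_{\xi_0'\ne o})\,\mathbf 1\{\text{no redraw at times }1,\dots,r\}.
\]
Therefore $\tau(r)\le2bp\rho e^{-qr}=2bK^{-a}q^ae^{-qr}\le2b(a/K)^ar^{-a}$. If $a=p=1$, summing over $r$ conditionally on the past gives $\theta_{\infty,k}(1)\le2b\rho/q=2b/K$.
\end{proof}

The sample is a function of the redraw times, of $\zeta_1,\dots,\zeta_n$, and of $N_*$ independent draws from $\Pi$, where $\E N_*\le1+Kn(p\rho)^{1/a}$. For two such processes with the same $q$ and $\Phi$, the Kullback--Leibler divergence between the laws of the sample is thus at most
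\begin{equation}\label{KL}
\E N_*\,\KL(\Pi,\Pi')+n\KL(\mathrm{law}(\zeta_0),\mathrm{law}(\zeta_0')).
\end{equation}
We also use two standard facts, see \cite[Lemma 4.7 and Corollary 2.18]{Mas}.
\begin{itemize}
\item There is a set $\Omega_m\subset\{\pm1\}^m$ with $\log|\Omega_m|\ge m/8$ and pairwise Hamming distances at least $m/4$.
\item (Birg\'e's inequality.) Suppose that $M\ge2$ laws have pairwise divergences at most $\frac12\log M$, and that their parameters are $2\delta$-separated for a pseudo-distance. Then, under one of these laws, any given estimator errs by at least $\delta$ with probability at least $1/7$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:minimax}}
Write $r_n=r_n(\HH)$. Since $D_a(\HH,2r_n)<n$, (\ref{groups}) gives a finite $6r_n$-net of $\HH$ for the sup-norm. By Theorem \ref{thm:upper} and (\ref{floor}), the empirical risk minimizer over this net satisfies the upper bound. This also covers $\PP_\theta\subset\PP_1$.

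For the lower bounds, choose $\gamma$ and $U$, with $\rho=\diam U$ and $M=\MM(\HH,U,\gamma)$, such that
\begin{equation}\label{choice}
\gamma\big(1\wedge n^{-1}\rho^{-1/a}\log M\big)^\kappa\ge r_n/2 .
\end{equation}
Then $M\ge2$ and $1/n\le\gamma\le4$.

Given an $(m,\rho',\gamma')$-cube and $\vartheta_0\le1/2$, put $s=1\wedge m\rho'^{-1/a}/n$ and
\[
(p,\vartheta)=(1,\vartheta_0\sqrt s)\ \text{ if }a\ge1,\qquad(p,\vartheta)=(s^{a/(a+1)},\vartheta_0)\ \text{ if }a<1 .
\]
For $\omega\in\{\pm1\}^m$, define
\[
\Pi_\omega(o)=1-p,\qquad\Pi_\omega(i,e)=\frac p{2m}(1+\vartheta\omega_ie)\quad(1\le i\le m,\ e=\pm1).
\]
We apply Lemma \ref{lem:proc} with $\Pi_\omega$, $p$ and $\rho'$. Since $p=1$ when $a=1$, the arguments below also prove (iii). In both cases $p^{1+1/a}\vartheta^2=\vartheta_0^2s$, so
\begin{equation}\label{param}
p\vartheta=\vartheta_0s^\kappa,\qquad\E N_*\,p\vartheta^2\le(1+K)\vartheta_0^2m .
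\end{equation}

\textbf{(i)} Take the cube of Lemma \ref{lem:cube}(i), with $\gamma'=\gamma/8$. Take $\vartheta_0=c/\log n$ with $c$ small. Let $\zeta_t$ be uniform on $\{\pm1\}$, and set
\begin{equation}\label{Phi}
\Phi((i,e),\zeta)=(x_i,\zeta)\ \text{ if }\zeta=e,\qquad\Phi(\xi,\zeta)=(x_0,\zeta)\ \text{ in all other cases}.
\end{equation}
Lemma \ref{lem:proc} applies with $b=1$. Put $u_i(h)=h(x_i)-h(x_0)$. Since $|u-y|=1-uy$ for $y=\pm1$ and $|u|\le1$, the risk is
\[
R_\omega(h)=1-\frac{p\vartheta}{2m}\sum_i\omega_iu_i(h).
\]
The function $\Psi(w)=\sup_{h\in\HH}\sum_iw_iu_i(h)$ is convex and positively homogeneous. Draw $\omega$ uniformly. Taking $h=h_\omega$ shows that $\E\Psi(\omega)\ge m(\gamma'/2-\eta)\ge m\gamma'/4$.

Reveal the redraw times, the $\zeta_t$ and the $N_*$ draws to the estimator, and let $\widehat\omega$ be the posterior mean of $\omega$. For an estimator with values in $\HH$,
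\begin{equation}\label{bayes}
\E\big[R_\omega(\widehat h_n)-\inf_\HH R_\omega\big]\ge\frac{p\vartheta}{2m}\big(\E\Psi(\omega)-\E\Psi(\widehat\omega)\big).
\end{equation}
Let $V_i$ be the number of draws $(i,1)$ minus the number of draws $(i,-1)$. Then $\widehat\omega_i=\tanh(V_i\operatorname{artanh}\vartheta)$, so $|\widehat\omega_i|\le\vartheta|V_i|$. The law of $\widehat\omega$ is invariant under sign changes of its coordinates. The convex function $w\mapsto\E\Psi(w_1\omega_1,\dots,w_m\omega_m)$ attains its maximum over $[-1,1]^m$ at the vertices. Conditioning on $(|\widehat\omega_i|)_i$ therefore gives
\[
\E\Psi(\widehat\omega)\le\vartheta\,\E\max_i|V_i|\cdot\E\Psi(\omega).
\]
For $0<\lambda\le1$, we have $\E[e^{\pm\lambda V_i}\mid N_*,\omega]\le\exp(N_*p(\lambda\vartheta+\lambda^2)/m)$. Take $\lambda=4\vartheta\log(2m)$, which is at most $1$ for small $c$. By Jensen's inequality given $N_*$, and by (\ref{param}),
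\[
\vartheta\,\E\max_i|V_i|\le\frac14+(1+K)\vartheta_0^2\big(1+4\log(2m)\big)\le\frac12 .
\]
So (\ref{bayes}) is at least $\vartheta_0s^\kappa\gamma'/16$. By Lemma \ref{lem:cube}(i) and (\ref{choice}), this is $\gtrsim r_n/\log^2n$.

\medskip
\textbf{(ii)} We first find an anchored cube with $\gamma's^\kappa\gtrsim r_n/\log^2n$. If $\log M\ge\log^4n$, Lemma \ref{lem:cube}(ii) provides it. Otherwise, since $\gamma\le2\KK\rho$ by (\ref{KT}) and $\kappa\le a$, (\ref{choice}) gives $r_n\lesssim n^{-\kappa}\log^2n$. We then use the anchored $(1,1,1)$-cube formed by $0$ and $h_\circ$ at the points $0$ and $(1,0,\dots,0)$.

Set $\Phi(o)=(x_0,y_0)$ and $\Phi(i,e)=(x_i,y_i(e))$, with no variable $\zeta$. In both cases $\rho'\ge\eta$, so $|v_i(e)|\le(\KK+1)\rho'$ and Lemma \ref{lem:proc} applies with $b=\KK+1$. The conditional median of $Y_0$ at $x_i$ is $y_i(\omega_i)$, and for every function $h$,
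\[
R_\omega(h)-\inf_\HH R_\omega\ge R_\omega(h)-R_\omega(h_\omega)\ge\frac{p\vartheta}m\sum_i|h(x_i)-y_i(\omega_i)|-2\eta .
\]
For the weighted $\ell_1$ distance on the right, the vectors $(y_i(\omega_i))_i$ with $\omega\in\Omega_m$ are $p\vartheta\gamma'/4$-separated. Also $\KL(\Pi_\omega,\Pi_{\omega'})\le4p\vartheta^2$. By (\ref{KL}) and (\ref{param}), the divergences are at most $m/16$ when $\vartheta_0$ is a small constant. Birg\'e's inequality gives the lower bound $\vartheta_0s^\kappa\gamma'/56-2\eta$, which is $\gtrsim r_n/\log^2n$ by (\ref{floor}). \qed

\subsection{Proof of Proposition \ref{prop:fail}}
Use Lemma \ref{lem:proc} and (\ref{Phi}) with $a=p=m=1$, $\vartheta=0$, $\rho=n^{-2}$, $x_0=0$ and $x_1=(\rho,0,\dots,0)$. Then $X_0$ is uniform on $\{x_0,x_1\}$ and $Y_0$ is an independent symmetric sign, so $h^*=0$.

With probability at least $1-K/n$, the hidden state $(1,e)$ is constant on the sample. The data are then interpolated by $e\,(2\min\{n^2h_\circ(x),1\}-1)$. This is a network of width $2$, with weights bounded by $B_n$, whose depth and number of nonzero parameters are bounded in terms of $\nu$. Hence $\widehat R_n(\widehat h_n)=O(\lambda_n)$ on this event. Both points have empirical frequency tending to $1/2$. So $|\widehat h_n(x_0)|$ and $|\widehat h_n(x_1)|$ tend to $1$ in probability, and so does $\mathcal E(\widehat h_n)$. \qed

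\subsection{Proof of Theorem \ref{thm:oracle}}
For any class $\HH$ of predictors and $\gamma\ge1/n$, we have
\begin{equation}\label{StoM}
\log\MM(\HH,U,6\gamma)\lesssim\log^3n\cdot\sup_{h\in\HH}S(h,U,\gamma).
\end{equation}
If the supremum is $0$, every $h$ has $\osc_U(h)\le\gamma$ and the left side vanishes. Otherwise apply (\ref{cover}): two predictors whose approximating networks lie in the same sup-norm ball of radius $\gamma$ satisfy $\osc_U(h-h')\le6\gamma$.

For $r\ge n^{-\kappa}$, let $\HH^r=\{h\in\HH_n:J_n(h)\le r\}$. This class contains $0$. For $\gamma>r$, its elements satisfy $S(h,U,\gamma)\le n(\diam U)^{1/a}(r/\gamma)^{1/\kappa}$. By (\ref{StoM}), $r_n(\HH^r)\lesssim r\log^2n$. Theorem \ref{thm:upper} then gives $\E\sup_{\HH^r}|R-\widehat R_n|\lesssim r\log^6n$. Since $n^{-\kappa}\le J_n\le3$, summing over dyadic values of $r$ gives
\[
\E\sup_{h\in\HH_n}\frac{|R(h)-\widehat R_n(h)|}{J_n(h)}\lesssim\log^7n .
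\]
By Markov's inequality, this supremum is at most $\lambda_n$ with the stated probability. On that event, for every $h\in\HH_n$,
\[
R(\widehat h_n)\le\widehat R_n(\widehat h_n)+\lambda_nJ_n(\widehat h_n)\le\widehat R_n(h)+\lambda_nJ_n(h)+\frac1n\le R(h)+2\lambda_nJ_n(h)+\frac1n .
\]
Subtracting $R(h^*)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:fast}}
Write $\phi_n=\phi_n(\HH)$.

\medskip
\textbf{(i)} Put $\delta=2\sqrt{\phi_n}$ and $A_0=n\phi_n^{1+1/a}$. By (\ref{floor}), $\delta\gtrsim n^{-1/2}$ and $A_0\gtrsim1$. We may assume $\delta\le1$, since otherwise the zero network suffices. The definition of $\phi_n$ gives
\begin{equation}\label{A0}
D_a(\HH,\gamma)\le A_0\gamma^{-2/a}\qquad(\gamma\ge\delta).
\end{equation}

\textbf{Step 1: a net that is small on every cube.} An ordinary $\delta$-net may have too many distinct restrictions to a small cube. We therefore round from coarse scales to fine scales.

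Let $2^{-J}\in(\delta/2,\delta]$, and consider the nested partitions of $\mathcal X$ into dyadic cubes of sides $1,\dots,2^{-J}$. For each such cube $Q$, split $\HH$ as in (\ref{groups}) with $U=Q$ and $\gamma=\delta$. Let $\mathsf R_Q:\HH\to\HH$ send each function to a fixed member of its group. For a point $x$ of the grid $2^{-J}\Z^d\cap\mathcal X$ lying in the cubes $Q_0\supset\dots\supset Q_J$, set
\[
\widetilde h(x)=(\mathsf R_{Q_J}\circ\dots\circ\mathsf R_{Q_0}h)(x).
\]
Extend $\widetilde h$ by linear interpolation on the standard triangulation of the grid. The functions $\widetilde h$, $h\in\HH$, form a finite set of continuous piecewise linear predictors, hence of ReLU networks \cite{ABMM}. This is the set in the statement. Each rounding changes the value at $x$ by at most $3\delta$. By \textbf{(A4)},
\begin{equation}\label{tilde}
\|\widetilde h-h\|_\infty\lesssim\delta\log n,\qquad\mathrm{Lip}(\widetilde h)\lesssim\log n .
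\end{equation}
The grid values of $\widetilde h$ in a dyadic cube $Q$ depend only on the output of $\mathsf R_Q$. If $\diam U\le\rho$, the restriction of $\widetilde h$ to $U$ is determined by its grid values in $O(1)$ of our cubes of side at most $\rho\vee2^{-J}$. Use (\ref{A0}) if $\rho\ge2^{-J}$, and (\ref{KT}) otherwise. This gives
\begin{equation}\label{count}
\log\#\{\widetilde h|_U:h\in\HH\}\lesssim\rho^{1/a}A_0\delta^{-2/a}+\log n .
\end{equation}

\textbf{Step 2: the loss class.} Put $g_h(x,y)=\ell(\widetilde h(x),y)-\ell(h^*(x),y)$, and let $\GG$ consist of $0$ and all the functions $g_h$ and $g_h^2$. Let $V\subset\mathcal Z$ have diameter $\rho$. For $\gamma\ge C\delta\log n$ with $C$ large, apply (\ref{groups}) to $\HH$ at a small constant multiple of $\gamma$, and use (\ref{A0}) and (\ref{tilde}). For smaller $\gamma$, use (\ref{count}). In both cases,
\[
\log\MM(\GG,V,\gamma)\lesssim\rho^{1/a}A_0(\gamma^{-1}\log n)^{2/a}+\log n .
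\]
The functions of $\GG$ are bounded and $O(\log n)$-Lipschitz. So the left side vanishes unless $\gamma\lesssim1\wedge\rho\log n$, and then $\rho^{-1/a}\log n\lesssim\gamma^{-2/a}\log^2n$. Hence $D_a(\GG,\gamma)\le A\gamma^{-2/a}$ with $1\le A\lesssim A_0\log^2n$. The corresponding $\varepsilon^2$ is $O(\phi_n\log^2n)$.

\textbf{Step 3: conclusion.} By \textbf{(A1)} and \textbf{(A5)}, $Pg_h^2\le\KK_\ell^2\KK_0Pg_h$. Lemma \ref{lem:emp}(ii) with $c_0=1/(2\KK_\ell^2\KK_0)$ gives $Pg_h\le2P_ng_h+2\Gamma$ for all $h$. The empirical risk minimizer therefore satisfies $\mathcal E(\widehat h_n)\le2P_ng_{h^*}+2\Gamma$. Take expectations. By \textbf{(A5)} and (\ref{tilde}), $Pg_{h^*}\lesssim\phi_n\log^2n$, while $\E\Gamma\lesssim\phi_n\log^5n$.

\medskip
\textbf{(ii)} Choose $\gamma$ and $U$, with $\rho=\diam U$ and $M=\MM(\HH,U,\gamma)$, such that
\[
\gamma^2\Big(1\wedge\frac{\rho^{-1/a}\log M}{n\gamma^2}\Big)^{a/(a+1)}\ge\phi_n/2 .
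\]
Then $1/n\le\gamma\le4\wedge2\KK\rho$. Below, $p_0\le1$ is a small constant.

\textbf{Case 1: $\log M<\log^4n$.} Here $\phi_n\lesssim(\gamma^2/\rho)^{1/(a+1)}(n^{-1}\log M)^{a/(a+1)}\lesssim n^{-a/(a+1)}\log^4n$. Apply Lemma \ref{lem:proc} at scale $1$, with a single state other than $o$, of probability $p=p_0n^{-a/(a+1)}$. Map $o$ to $(0,0)$ and the other state to $(x_1,h(x_1))$, where $x_1=(1,0,\dots,0)$ and $h\in\{0,h_\circ\}$. Since $p\,\E N_*\le(1+K)p_0\le1/2$, with probability at least $1/2$ only $(0,0)$ is observed. Under one of the two choices of $h$, the expected excess risk is thus at least $p/8$.

\textbf{Case 2: $\log M\ge\log^4n$.} Take the anchored cube of Lemma \ref{lem:cube}(ii), with $\gamma'=\gamma/8$. Set
\[
p=p_0\Big(1\wedge\frac{m\rho^{-1/a}}{n\gamma'^2}\Big)^{a/(a+1)},\qquad w_i=\frac{p\gamma'^2}{8m\Delta_i^2}\quad(1\le i\le m),\qquad w_0=1-\sum_{i\ge1}w_i .
\]
Then $p\gamma'^2\gtrsim\phi_n/\log^2n$ and $\E N_*\,p\gamma'^2\le(1+K)p_0m$.

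Put $\bar h_\omega=\sum_{i\ge0}w_ih_\omega(x_i)$. For $|u|\le1$, let $f(u,y)=\frac12+\frac{uy}8$, $y=\pm2$, be the law on $\{\pm2\}$ with mean $u$. Its values lie in $[1/4,3/4]$. Let $\zeta_t$ have law $f(\bar h_\omega,\cdot)$, and define
\[
\Pi_\omega(i,e)=w_i\,\frac{f(h_\omega(x_i),e)}{f(\bar h_\omega,e)}\qquad(1\le i\le m,\ e=\pm2).
\]
These masses add up to at most $p/2$, and the rest is placed at $o$. With $\Phi$ as in (\ref{Phi}), Lemma \ref{lem:proc} gives a process in $\PP_a$. Its marginal law is $P(x_i,y)=w_if(h_\omega(x_i),y)$. This is immediate for $i\ge1$, and follows by subtraction for $i=0$ because $f$ is affine in $u$. So the design law is $(w_i)$ and the regression function is $h_\omega\in\HH$.

Since $m\gtrsim\log^2n$, there is $\Omega'\subset\Omega_m$ with $\log|\Omega'|\ge m/16$ on which $\bar h_\omega$ varies by at most $\eta$. Let $\omega\ne\omega'$ in $\Omega'$. The laws of $\zeta_0$ have divergence $O(\eta^2)$. Moreover,
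\[
|\Pi_\omega(i,e)-\Pi_{\omega'}(i,e)|\lesssim w_i\Delta_i,\qquad\Pi_{\omega'}(i,e)\ge w_i/3,\qquad\Pi_{\omega'}(o)\ge1/2 .
\]
Bounding $\KL$ by the $\chi^2$ divergence gives $\KL(\Pi_\omega,\Pi_{\omega'})\lesssim\sum_{i\ge1}w_i\Delta_i^2\le p\gamma'^2$. Hence (\ref{KL}) is $O(p_0m+n\eta^2)$, which is at most $m/32$ for small $p_0$. Finally, $|h_\omega(x_i)-h_{\omega'}(x_i)|\ge\Delta_i/2$ when $\omega_i\ne\omega_i'$, so
\[
\sum_iw_i\big(h_\omega(x_i)-h_{\omega'}(x_i)\big)^2\ge p\gamma'^2/128 .
\]
Birg\'e's inequality gives an expected excess risk $\gtrsim p\gamma'^2$ for some $\omega\in\Omega'$. \qed

\subsection{Proof of Corollaries \ref{cor:comp} and \ref{cor:fast}}
We use two approximation results, valid for $0<u\le1/2$ with ReLU networks of depth $O(\log(1/u))$ and bounded weights.
\begin{itemize}
\item A function in a fixed $\beta$-H\"older ball on $[0,1]^t$ can be approximated uniformly within $u$ with $O(u^{-t/\beta}\log(1/u))$ nonzero parameters \cite[Theorem 5]{SH}.
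\item A polynomial with bounded degree and coefficients needs only $O(\log(1/u))$ of them, by the approximate multiplication of \cite[Proposition 3]{Yar}.
\end{itemize}

Let $h=g_q\circ\dots\circ g_0\in\HH_{\rm comp}$, $\diam U=\rho$ and $\gamma\ge\epsilon_n$. As $h$ is Lipschitz, $S(h,U,\gamma)=0$ unless $\gamma\lesssim\rho$, which we now assume. When $x\in U$, the input of $g_i$ stays in a cube $Q_i\subset[-1,1]^{d_i}$ of side $\rho_i\asymp\rho$. Rescale $Q_i$ to the unit cube. Each component of $g_i$ becomes its Taylor polynomial plus $\rho_i^{\beta_i}$ times a function in a fixed $\beta_i$-H\"older ball. Approximate both terms within $c\gamma$, with $c$ small.

Compose these networks, clipping the input of the $i$th one to $Q_i$ and the final output to $[-1,1]$. Clipping does not increase the error, and the $g_i$ are Lipschitz. The result is therefore within $\gamma$ of $h$ on $U$. It has depth $O(\log n)$, weights $O(1/\rho)=O(n)$, and
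\[
O\Big(\Big(1+\sum_i\rho^{t_i}\gamma^{-t_i/\beta_i}\Big)\log n\Big)=O(n\log n)
\]
nonzero parameters, so it belongs to $\HH_n$. If $t_i\ge1/a$, the $i$th term of the sum is $O(\rho^{1/a}\gamma^{-\alpha})$. Otherwise it is $O((\rho/\gamma)^{1/a})$, and so is the constant term. Hence
\begin{equation}\label{Scomp}
S(h,U,\gamma)\lesssim\rho^{1/a}\big(\gamma^{-\alpha}+\gamma^{-1/a}\big)\log n\qquad(\gamma\ge\epsilon_n).
\end{equation}

By (\ref{StoM}), $D_a(\HH_{\rm comp},6\gamma)\lesssim(\gamma^{-\alpha}+\gamma^{-1/a})\log^4n$ for $\gamma\ge\epsilon_n$. Conversely, taking coordinate maps in all layers but the $i$th shows that $\HH_{\rm comp}$ contains a $\beta_i$-H\"older ball in $t_i$ variables. So $D_a(\HH_{\rm comp},\gamma)\gtrsim\gamma^{-\alpha}$ for small $\gamma$, by \cite{KT}. Insert both bounds in (\ref{rates}), noting that $D_a=0$ for $\gamma\ge4$. The values $\gamma<6\epsilon_n$ contribute at most $6\epsilon_n$ to $r_n$ and $36\epsilon_n^2$ to $\phi_n$. Up to logarithmic factors, we find
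\[
r_n(\HH_{\rm comp})=\epsilon_n,\qquad\phi_n(\HH_{\rm comp})=n^{-2/(2+\alpha)}\vee n^{-a/(a+1)} .
\]
With Theorem \ref{thm:fast}, this proves Corollary \ref{cor:fast}.

Finally, the construction with $U=\mathcal X$ gives $f\in\HH_n$ with $\|f-h\|_\infty\le\epsilon_n$. For $\gamma\ge4\epsilon_n$, we have $S(f,U,\gamma)\le S(h,U,\gamma/2)$. So (\ref{Scomp}) gives $J_n(f)\lesssim\epsilon_n\log n$. Since $R(f)\le R(h)+\KK_\ell\epsilon_n$, Theorem \ref{thm:oracle} completes the proof of Corollary \ref{cor:comp}. \qed

\end{document}
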